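\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\EI}{\mathrm{EI}}

\title{The Evaluation Cost of Bayesian Subset Selection\\ with Deep Embedding Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization with deep embedding kernels has been proposed as a way to select $m$ points out of $N$ with few evaluations of a design criterion. We determine how many evaluations are needed, in the worst case over $N$ and $m$, for noise-free objectives in the unit ball of the kernel's Hilbert space. The dimension $d$ and the kernel are fixed. When both layers of the kernel are Gaussian, accuracy $\eps$ costs $\exp\big((c_d+o(1))(L/\log L)^{d/(d+1)}\big)$ evaluations, where $L=\log(1/\eps)$ and $c_d$ is explicit. Expected Improvement attains this bound if the acquisition function is maximized to within a constant factor, and no deterministic or randomized method improves $c_d$. For a Gaussian outer layer and any continuous base kernel, deterministic optimization over subsets has the same polynomial exponent as over single points. We also treat every continuous radial outer layer over a Gaussian or Mat\'ern base, and find that a Mat\'ern outer layer makes the cost superpolynomial. Finally, with a large prior variance and a small nugget, the method minimizes any analytic kernel discrepancy to within any fixed inverse power of $m$ using $m^{o(1)}$ evaluations.
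\end{abstract}

\section{Introduction}

A recurring task in quasi--Monte Carlo methods and experimental design is to replace a population $P_N=\{\mathbf X_i\}_{i=1}^N\subset[0,1]^d$ by the best of its $m$-element subsets. This \emph{subset selection} problem was studied for the star discrepancy in \cite{CDP} and for kernel discrepancies in \cite{CCDK}. We write $\cS_m(P_N)$ for the family of these subsets, and we identify each subset with its empirical measure.

\begin{definition}[Kernel Discrepancy]
For a continuous positive definite kernel $k$ and probability measures $P,Q$ on $[0,1]^d$, set
\[
D_2^k(P,Q)^2:=\iint k(x,x')\,\mathrm d(P-Q)(x)\,\mathrm d(P-Q)(x').
\]
\end{definition}

Kirk \cite{Kirk} showed that minimizing this quantity over $\cS_m(P_N)$ is NP--hard when the kernel is part of the input. He proposed to treat it as a black box and to apply Bayesian optimization (BO), with a Gaussian process prior whose covariance is of the following type \cite{BGK,CS}.

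\begin{definition}[Deep Embedding Kernel]
Let the \emph{base kernel} $k_X(x,x')=\langle\varphi(x),\varphi(x')\rangle$ be continuous on $[0,1]^d$ with $k_X(x,x)\le1$, and put $\cE(P):=\int\varphi\,\mathrm dP$. A deep embedding (DE) kernel is
\[
k_{\mathrm{DE}}(P,P'):=k_H\big(\|\cE(P)-\cE(P')\|\big),\qquad k_H(r)=\int_{[0,\infty)} e^{-tr^2/2}\,\mathrm d\xi(t),
\]
where $\xi$ is a probability measure that is not concentrated at $0$.
\end{definition}

By Schoenberg's theorem \cite{Sch}, this includes every continuous nonconstant \emph{outer kernel} $k_H$ with $k_H(0)=1$ that is positive definite on all Hilbert spaces. The choice made in \cite{Kirk} is
\begin{equation}\label{eq:GG}
k_X(x,x')=e^{-\|x-x'\|^2/2\sigma_X^2},\qquad k_H(r)=e^{-r^2/2\theta_H^2}.
\end{equation}
In planar experiments with equal evaluation budgets, this method beat both random search and local swaps.

\subsection{The Evaluation Cost Problem}

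The search space has $\binom Nm$ elements, each with $md$ coordinates. Guarantees for BO on Euclidean domains deteriorate exponentially with the number of coordinates \cite{Bull,SKKS,VKP}, so they do not explain why a small budget should be enough. This leads to the following question.

\begin{center}
\begin{minipage}{0.78\linewidth}\itshape
Let $f$ be an unknown function on $\cS_m(P_N)$ of norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of $k_{\mathrm{DE}}$. How many exact evaluations of $f$ are needed to find a subset $P_m$ with $f(P_m)\le\min f+\eps$?
\end{minipage}
\end{center}

Let $T^*(\eps)$ be the answer for the best deterministic algorithm, in the worst case over $f$, the population and $m$.

The algorithm of interest is Expected Improvement (EI). Let $f_{\min}$ be the least value seen so far, and let $\EI(P)$ be the posterior expectation of $(f_{\min}-f(P))_+$. We fix $\kappa\in(0,1]$. An \emph{EI run} starts at any subset, and at each step evaluates a subset whose $\EI$ is at least $\kappa$ times the maximum. Let $T_\EI(\eps)$ be the number of evaluations after which every EI run with the centered prior of covariance $k_{\mathrm{DE}}$ is $\eps$-optimal, in the same worst case.

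Throughout, $L:=\log(1/\eps)$ and asymptotic notation refers to $\eps\to0$. Constants $c,C$ may change from line to line. They may depend on $d$, $\kappa$, the kernels and fixed auxiliary parameters, but never on $N$ or $m$.

\subsection{Our Contribution}

Our main result, Theorem \ref{thm:main}, answers the question for the kernel \eqref{eq:GG}. Both $\log T^*(\eps)$ and $\log T_\EI(\eps)$ are asymptotic to
\begin{equation}\label{eq:A}
A(\eps):=c_d\Big(\frac{L}{\log L}\Big)^{\frac d{d+1}},\qquad
c_d:=(d+1)\,\zeta(d+1)^{\frac1{d+1}}\Big(\frac{2(d+1)}d\Big)^{\frac d{d+1}},
\end{equation}
where $\zeta$ is the Riemann zeta function. Randomization does not improve $c_d$. The cost is therefore bounded independently of $N$ and $m$, and grows more slowly than any power of $1/\eps$.

Theorem \ref{thm:transfer} allows any base kernel. If $\xi$ has an exponential moment, then the polynomial exponent of $T^*$ equals that of optimizing over \emph{single points} with $k_X$. For a Mat\'ern base of smoothness $\nu$ the cost is $\eps^{-d/\nu+o(1)}$, so the relevant dimension is $d$ rather than $md$. Theorem \ref{thm:outer} allows any outer kernel over a Gaussian or Mat\'ern base, and shows how the tail of $\xi$ controls the cost. Theorem \ref{thm:disc} returns to kernel discrepancies, which need not lie in the unit ball. It covers every analytic kernel, at the price of a large prior variance and a nugget.

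To our knowledge, no convergence rate uniform in $N$ and $m$ was previously available for BO with DE kernels. The works \cite{CS,BGK} establish universality and strict positive definiteness. Regret bounds in \cite{Kim} concern the double-sum kernel, which is linear in $\cE(P)$. The fast rates for distribution regression in \cite{Szabo} take the spectral decay of the second layer as a hypothesis.

Two works in approximation theory are closest to our method. Bachmayr, Dusson, Ortner and Thomas \cite{BDOT} use integer partitions to approximate symmetric functions at rates independent of the number of variables, and a count of the same kind produces \eqref{eq:A}. Cohen and DeVore \cite{CD} show that holomorphic maps turn Kolmogorov widths $O(n^{-s})$ into $O(n^{-s'})$ for $s'<s-1$. Theorem \ref{thm:transfer} has no such loss.

Section \ref{sec:EI} reduces the problem to a dimension count, and Section \ref{sec:dim} develops upper and lower bounds for this dimension. The evaluation cost is computed in Section \ref{sec:cost}, and discrepancies are treated in Section \ref{sec:disc}.

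\section{Expected Improvement is Nearly Optimal}\label{sec:EI}

In this section, $K(P,P')=\langle\Phi(P),\Phi(P')\rangle$ is any kernel on a set $\cS$ with $K(P,P)\le1$. The arguments adapt known ones: the bounds on EI in \cite{Bull}, the determinant method of \cite{DPW}, and the lower bound techniques of \cite{Novak,Heinrich}.

\begin{definition}[Approximate Dimension]
For $0<\delta\le1/2$, let $n(\cS,\delta)$ be the least $n\ge1$ such that some linear subspace of dimension at most $n$ is within distance $\delta$ of $\Phi(P)$ for every $P\in\cS$.
\end{definition}

We use two facts about $n=n(\cS,\delta)$.
\begin{itemize}
\item[(F1)] In the Gram matrix of any $q$ elements, the eigenvalues after the $n$ largest sum to at most $q\delta^2$. This follows from Ky Fan's principle.
\item[(F2)] If $n\ge2$, a greedy choice gives $n$ feature vectors, each at distance more than $\delta$ from the span of its predecessors. Their Gram determinant is at least $\delta^{2n}$.
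\end{itemize}

\begin{lemma}\label{lem:det}
Let $G$ be the Gram matrix of $q$ elements of $\cS$, and let $0\le\lambda\le\delta^2$. If $\det(G+\lambda I)\ge(3\delta)^{2q}$, then $q\le2\,n(\cS,\delta)\log_2(1/\delta)$.
\end{lemma}

\begin{proof}
Write $n=n(\cS,\delta)$ and $y=q/n$. We may assume $y\ge2$. Apply the arithmetic--geometric mean inequality separately to the $n$ largest eigenvalues and to the others. By (F1), $(3\delta)^{2q}\le(3y)^n(3\delta^2)^{q-n}$. Hence $3^y\le y\delta^{-2}\le(3/2)^y\delta^{-2}$.
\end{proof}

The next lemma allows changing hyperparameters and an objective slightly outside the RKHS. Both are needed in Section \ref{sec:disc}.

\begin{lemma}\label{lem:EI}
Let $K_1,\dots,K_g$ be kernels on $\cS$ as above, with approximate dimensions $n_1,\dots,n_g$ at scale $\delta$. Let $0\le\lambda\le\delta^2$ and $s\in\mathbb N$. Consider an EI run of length
\[
T\ge1+s+2\log_2(1/\delta)\sum_l n_l .
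\]
At each step the run selects some $K_l$ by an arbitrary rule, and uses prior covariance $\omega^2K_l$ and nugget variance $\omega^2\lambda$. Suppose that for each $l$ there is $f_l$ with
\[
\|f-f_l\|_\infty\le\Delta,\qquad \|f_l\|_{K_l}^2+T\Delta^2/\lambda\le R^2\omega^2,
\]
where the second summand is omitted if $\Delta=0$. Put $\varrho=\kappa\,\mathbb P(Z\ge R)$, with $Z$ standard normal. Then the final error is at most
\[
e^{-\varrho s}(\sup f-\inf f)+\big(2\Delta+3(R+1)\omega\delta\big)/\varrho .
\]
\end{lemma}

\begin{proof}
After evaluations at $P^{(1)},\dots,P^{(i)}$, the posterior variance is $\omega^2\sigma(P)^2$, where
\[
\sigma(P)^2=\min_{a\in\mathbb R^i}\Big\{\Big\|\Phi(P)-\sum_ja_j\Phi(P^{(j)})\Big\|^2+\lambda\|a\|^2\Big\}.
\]
The posterior mean is $\mu(P)=\sum_ja_jf(P^{(j)})$ for a minimizing $a$. By Cauchy--Schwarz, $|f(P)-\mu(P)|\le\Delta+R\omega\sigma(P)$. Since $\EI(P)=\mathbb E(f_{\min}-\mu(P)+\omega\sigma(P)Z)_+$, it follows that
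\[
\mathbb P(Z\ge R)\big(f_{\min}-f(P)-\Delta\big)\le\EI(P)\le(f_{\min}-f(P))_++\Delta+(R+1)\omega\sigma(P).
\]
Let $r_i=f_{\min}-\inf f$. Take the supremum of the left side over $P$, and use the right side at $P^{(i+1)}$. This gives
\[
r_{i+1}\le(1-\varrho)r_i+2\Delta+(R+1)\omega\sigma(P^{(i+1)}).
\]
The sequence $r_i$ is nonincreasing, so it is enough to find $s$ steps with $\sigma(P^{(i+1)})\le3\delta$.

Suppose that $q$ steps use $K_l$ and violate this inequality. Discarding the other observations can only increase $\sigma$. The Cholesky factorization therefore gives $\det(G+\lambda I)\ge(3\delta)^{2q}$ for the $q$ elements evaluated at these steps. Lemma \ref{lem:det} bounds $q$, and summing over $l$ leaves at least $s$ suitable steps.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $n=n(\cS,\delta)$.
\begin{itemize}
\item[(a)] A deterministic algorithm with error at most $\delta$ on the unit ball needs at least $n-1$ evaluations.
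\item[(b)] Let $\cS$ be finite. A randomized algorithm with $T$ evaluations, where
\[
1\le T\le \frac{n}{3600\log(4n/\delta^2)\log(40|\cS|)},
\]
has error at least $\delta/(14\sqrt n)$ with probability greater than $1/2$ on some $f$ in the unit ball.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Run the algorithm on $f=0$, and let $V$ be the span of the features of its queries and its output. If there are fewer than $n-1$ queries, some $\Phi(P)$ is at distance more than $\delta$ from $V$. Hence some unit vector $f\perp V$ has $f(P)<-\delta$. On this $f$ the algorithm returns the same output, where $f$ vanishes.

(b) Take $n$ elements $P^{(i)}$ as in (F2). Let $r$ be the number of eigenvalues of $\sum_i\Phi(P^{(i)})\otimes\Phi(P^{(i)})$ that are at least $\delta^2/4$. Then $\delta^{2n}\le n^r(\delta^2/4)^{n-r}$, so $r\ge n/\log(4n/\delta^2)$. Every $f$ in the span $V$ of the corresponding eigenvectors satisfies
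\begin{equation}\label{eq:bern}
\|f\|_K\le(2\sqrt n/\delta)\|f\|_\infty .
\end{equation}
By the Kiefer--Wolfowitz theorem \cite{KW}, there are a basis $\psi=(\psi_1,\dots,\psi_r)$ of $V$ and a random element $P^\star\in\cS$ such that
\[
\|\psi(P)\|\le1\ \text{ for all }P,\qquad\|\psi(P^\star)\|=1,\qquad\mathbb E\,\psi(P^\star)\psi(P^\star)^\top=I/r .
\]
Let $g\in\mathbb R^r$ be an independent standard Gaussian vector, let $w^2=2\log(40|\cS|)$, and set
\[
f(P)=\frac{\delta}{14w\sqrt n}\,\big\langle g-6w\,\psi(P^\star),\psi(P)\big\rangle .
\]
With probability at least $0.95$ we have $\max_P|\langle g,\psi(P)\rangle|\le w$. On this event, \eqref{eq:bern} gives $\|f\|_K\le1$. Moreover, any output $\hat P$ with $\langle\psi(\hat P),\psi(P^\star)\rangle\le1/2$ then has error at least $\delta/(14\sqrt n)$.

Compare with the null model in which the term $6w\psi(P^\star)$ is deleted. There $\hat P$ is independent of $P^\star$, so the inner product exceeds $1/2$ with probability at most $4/r<0.01$. Orthonormalize the queried vectors $\psi(\cdot)$ in order, obtaining $u_1,u_2,\dots$. Given the past, each new direction reveals a Gaussian variable of variance $1$, whose mean differs between the models by $6w\langle\psi(P^\star),u_i\rangle$. The relative entropy of the null law of $P^\star$ and the transcript, with respect to the true law, is thus at most $18w^2T/r\le0.01$. By Pinsker's inequality the total variation distance is below $0.08$.

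With probability at least $0.86$, therefore, $f$ is in the unit ball and the error is as stated. Averaging gives a fixed $f$.
\end{proof}

For a DE kernel, let $n(\eps):=\sup n(\cS_m(P_N),\eps)$, the supremum being over all populations and all $m$. Lemma \ref{lem:lower}(a) and Lemma \ref{lem:EI}, with $\omega=R=1$ and $\lambda=\Delta=0$, give
\begin{equation}\label{eq:sandwich}
n(\eps)-1\le T^*(\eps)\le T_\EI(\eps)\le C\,L\,n(c\eps).
\end{equation}

\section{The Dimension of Deep Embedding Kernels}\label{sec:dim}

Let $\cP$ be the set of all probability measures on $[0,1]^d$. The members of a finite family $\cT\subset\cP$ can be approximated weakly by subsets of a common large size $m$. Since the kernels are continuous,
\begin{equation}\label{eq:dense}
n(\cT,2\eps)\le n(\eps)\le n(\cP,\eps).
\end{equation}
The outer kernel enters through the quantile
\[
t(\eps):=\inf\{t\ge16:\ \xi((t,\infty))\le\eps^2\}.
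\]

\subsection{An Upper Bound}

We use the monomial expansion of the Gaussian kernel \cite{SHS}. The squares of its coordinates are Poisson probabilities, so a truncation error is a Poisson tail. Subscripts $j$ denote coordinates in a fixed orthonormal basis of the base feature space.

\begin{lemma}\label{lem:upper}
Let $0<\delta\le1/6$ and $t=t(\delta)$, and let $\epsilon_j>0$ be weights. Suppose there are $M$ centers such that each $P\in\cP$ has a center $z^0$ with
\begin{equation}\label{eq:W}
t\sum_je^{\epsilon_j}\big(\cE(P)_j-z^0_j\big)^2\le W .
\end{equation}
Then, with $E=W+2\log(1/\delta)$ and any $b>0$,
\[
\log n(\cP,3\delta)\le\log(5ME)+bE+\sum_j\log\frac1{1-e^{-b\epsilon_j}}.
\]
\end{lemma}

\begin{proof}
The approximate dimension is subadditive under unions and does not depend on the choice of feature map. We may therefore consider the measures assigned to one center. With $y=\cE(P)-z^0$, a feature map is
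\[
\Phi(P)(s,\alpha)=e^{-s\|y\|^2/2}\,s^{|\alpha|/2}\,y^\alpha/\sqrt{\alpha!}.
\]
Here $s$ carries the measure $\xi$, and $\alpha$ ranges over finitely supported multi-indices with counting measure. We modify this vector three times, each time by at most $\delta$ in norm.

First, discard $s>t$. Second, for fixed $s\le t$, the numbers $\Phi(P)(s,\alpha)^2$ are the joint law of independent Poisson variables $\alpha_j$ with means $sy_j^2$. By Markov's inequality,
\[
\mathbb P\Big(\sum_j\epsilon_j\alpha_j>E\Big)\le\exp\Big(s\sum_j(e^{\epsilon_j}-1)y_j^2-E\Big)\le\delta^2,
\]
and we discard these $\alpha$. Third, replace $e^{-x}$, where $x=s\|y\|^2/2\le W/2$, by the first $I=\lceil4E\rceil$ terms of its Taylor series. The relative error is at most $e^x(ex/I)^I\le e^{W/2-I}\le\delta$.

The result lies in the span of the fixed vectors $\mathbf 1_{s\le t}\,s^{i+|\alpha|/2}\,\mathbf 1_{\{\alpha\}}$, with $0\le i<I$ and $\sum_j\epsilon_j\alpha_j\le E$. Here $I\le5E$, and the number of such $\alpha$ is at most $e^{bE}\prod_j(1-e^{-b\epsilon_j})^{-1}$.
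\end{proof}

\subsection{Two Lower Bounds}

Let $x_0,\dots,x_J\in[0,1]^d$. Suppose that, for $j\ge1$, the vector $\varphi(x_j)$ is at distance at least $p_j>0$ from the span of its predecessors. For $h>0$ and $\alpha\in\mathbb N_0^J$ with $h|\alpha|\le1$, let $P_\alpha$ have mass $h\alpha_j$ at $x_j$ for $j\ge1$, and the remaining mass at $x_0$. Then
\begin{equation}\label{eq:simplex}
\cE(P_\alpha)=\varphi(x_0)+h\sum_j\alpha_jv_j,\qquad v_j:=\varphi(x_j)-\varphi(x_0),
\end{equation}
and $v_j$ is at distance at least $p_j$ from the span of $v_1,\dots,v_{j-1}$.

\begin{lemma}\label{lem:newton}
There are $c_0,t_0>0$, depending only on $\xi$, with the following property. Let $\Lambda$ be a nonempty downward closed set of such indices $\alpha$. Then the DE Gram matrix $G$ of $\{P_\alpha\}_{\alpha\in\Lambda}$ satisfies
\[
(\det G)^{1/|\Lambda|}\ge c_0\min_{\alpha\in\Lambda}\prod_j(t_0h^2p_j^2)^{\alpha_j}.
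\]
\end{lemma}

\begin{proof}
First let $\xi$ be the point mass at $t>0$. Use the Gram--Schmidt basis of $v_1,\dots,v_J$, and set $\ell_j(w)=h\sqrt t\langle v_j,w\rangle$ for $w\in\mathbb R^J$. This linear form involves only $w_1,\dots,w_j$, and its coefficient of $w_j$ is at least $h\sqrt t\,p_j$.

Give power series in $w$ the inner product in which the monomials are orthogonal and $\|w^\alpha\|^2=\alpha!$. Then $\langle e^{\langle u,w\rangle},e^{\langle u',w\rangle}\rangle=e^{\langle u,u'\rangle}$. Hence $G$ is the Gram matrix of the series
\[
\exp\big(-t\|\cE(P_\alpha)-\varphi(x_0)\|^2/2\big)\prod_je^{\alpha_j\ell_j},\qquad\alpha\in\Lambda .
\]
Each scalar prefactor is at least $e^{-2t}$. After removing the prefactors, replace $\prod_je^{\alpha_j\ell_j}$ by $\prod_j(e^{\ell_j}-1)^{\alpha_j}$. Since $\Lambda$ is downward closed, this change is unit triangular and preserves the Gram determinant.

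Apart from $w^\alpha$, the new series with index $\alpha$ contains only monomials $w^{\alpha'}$ with $|\alpha'|>|\alpha|$, or with $|\alpha'|=|\alpha|$ and $\sum_jj\alpha'_j<\sum_jj\alpha_j$. Projecting onto the span of $\{w^\alpha\}_{\alpha\in\Lambda}$ therefore gives a triangular coefficient matrix. A projection cannot increase the Gram determinant, so
\[
\det G\ge\prod_{\alpha\in\Lambda}\Big(e^{-4t}\,\alpha!\prod_j(th^2p_j^2)^{\alpha_j}\Big).
\]

For general $\xi$, choose $[t_0,t_1]\subset(0,\infty)$ of positive measure. The function $\det^{1/|\Lambda|}$ is concave on positive semidefinite matrices. Integrating in $t$ gives the claim with $c_0=e^{-4t_1}\xi([t_0,t_1])$.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $t=t(5\eps)>16$. Suppose that $q$ measures have embeddings at mutual distance at least $r$, where $tr^2\ge2\log(2q)$. Then $n(\eps)\ge q/2$.
\end{lemma}

\begin{proof}
For $s\ge t$, the Gaussian Gram matrix with parameter $s$ has off-diagonal row sums at most $1/2$. Since $\xi([t,\infty))\ge25\eps^2$, the DE Gram matrix of this family $\cT$ is at least $12\eps^2I$. By (F1), $12\eps^2(q-n(\cT,2\eps))\le4\eps^2q$. Now apply \eqref{eq:dense}.
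\end{proof}

\section{The Evaluation Cost of Subset Selection}\label{sec:cost}

\subsection{Two Gaussian Layers}

\begin{theorem}\label{thm:main}
For the kernel \eqref{eq:GG}, with $A(\eps)$ as in \eqref{eq:A},
\[
\log T^*(\eps)\sim\log T_\EI(\eps)\sim A(\eps).
\]
Moreover, suppose that $m\ge L$ and that every point of the cube has at least $m$ population points within distance $\sigma_X\theta_H\eps$. Then, for this $P_N$ and $m$, every deterministic algorithm with error at most $\eps$ on the unit ball needs $e^{(1-o(1))A(\eps)}$ evaluations. If also $m\log N\le L^3$, the same holds for randomized algorithms that succeed with probability at least $1/2$ for each $f$.
\end{theorem}

The conditions on $P_N$ and $m$ can all be met with $m=\lceil L\rceil$ and a grid of $O(m\eps^{-d})$ points.

\begin{proof}
The first three steps are written for an arbitrary outer kernel, for use in Theorem \ref{thm:outer}. Fix $0<\eta<1/2$, abbreviate $\zeta=\zeta(d+1)$, and define $Y$ by $Y^{d+1}=2(d+1)L/(d\zeta\log L)$. Then
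\begin{equation}\label{eq:Y}
A(\eps)=(d+1)\zeta Y^d,\qquad 2L\sim d\zeta\,Y^{d+1}\log Y .
\end{equation}
The Gaussian base kernel has the features
\begin{equation}\label{eq:feat}
\varphi_\beta(x)=e^{-\|x\|^2/2\sigma_X^2}\,(x/\sigma_X)^\beta/\sqrt{\beta!},\qquad\beta\in\mathbb N_0^d,
\end{equation}
which satisfy $\sum_{|\beta|=i}\varphi_\beta(x)^2\le(d/\sigma_X^2)^i/i!$.

\medskip\noindent\emph{Step 1: the upper bound.}
Put $w_\beta=(1-\eta)|\beta|\log|\beta|$, with $w_0=0$. The preceding estimate and Jensen's inequality give $\sum_\beta e^{w_\beta}\cE(P)_\beta^2\le C$ for all $P\in\cP$.

Let $t=t(\eps/3)$ and $\tau=\log t$. Call $\beta$ \emph{low} if $\eta w_\beta\le\tau$. There are $J=O((\tau/\log\tau)^d)$ low indices. Take centers on a grid of mesh $(tJ)^{-1/2}$ in $[-1,1]^J$ in the low coordinates, and zero in the others. Then $\log M=O(J\tau)$. Set $\epsilon_\beta=1$ for low indices, and $\epsilon_\beta=(1-\eta)w_\beta$ otherwise. In the latter case $\epsilon_\beta\ge1$ and $te^{\epsilon_\beta}\le e^{w_\beta}$. Thus \eqref{eq:W} holds with $W=O(1)$.

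Apply Lemma \ref{lem:upper} with $b=1/(Y\log Y)$, so that $bE\sim d\zeta Y^d$. The indices that are low or have $|\beta|\le Y^{1-\eta}$ contribute
\[
O\big((J+Y^{(1-\eta)d})\log Y\big)=O(J\tau)+o(Y^d)
\]
to the last sum in that lemma. Here we used that either $\tau\ge\log Y$ or $J=O(\log^dY)$. All other indices have $b\epsilon_\beta\ge(1-\eta)^3|\beta|/Y$. By dominated convergence, as $u\to0$,
\[
\sum_{\beta\ne0}\log\frac1{1-e^{-u|\beta|}}=\sum_{i\ge1}\frac{(1-e^{-ui})^{-d}-1}{i}\sim\zeta u^{-d}.
\]
We conclude that
\begin{equation}\label{eq:up}
\log n(\eps)\le\big(d+(1-\eta)^{-3d}+o(1)\big)\zeta Y^d+C\,\tau^{d+1}/(\log\tau)^d .
\end{equation}

\medskip\noindent\emph{Step 2: choosing the sites.}
Let $V_i$ be the span of the functions $\varphi_\beta$ with $|\beta|\le i$, where $i\ge1$. The coefficients of a polynomial of degree $i$ are at most $C^i$ times its supremum on the cube, as its Chebyshev expansion shows. Hence $\|g\|_{k_X}^2\le C^i\,i!\,\|g\|_\infty^2$ for $g\in V_i$.

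Any subspace of dimension less than $\dim V_i$ is orthogonal to some nonzero $g\in V_i$. So some $\varphi(x)$ is at squared distance at least $C^{-i}/i!$ from that subspace. Listing the indices $\beta$ by increasing degree, we can therefore choose sites $x_\beta$ greedily so that, in the notation of Lemma \ref{lem:newton},
\begin{equation}\label{eq:pivots}
p_\beta^2= C^{-|\beta|}/|\beta|!\qquad(\beta\ne0)
\end{equation}
is admissible.

\medskip\noindent\emph{Step 3: the lower bound.}
Put $y=(1-\eta)Y$ and fix $R>1$. Let $\Lambda$ consist of the multi-indices $\alpha=(\alpha_\beta)$ that are supported on $y/R\le|\beta|\le Ry$ and satisfy
\[
S(\alpha):=\sum_\beta\alpha_\beta|\beta|\le d\zeta y^{d+1}.
\]
This set is downward closed, and $r:=\max_\Lambda|\alpha|=O(y^d)=o(L)$.

To count $\Lambda$ we use independent geometric multiplicities, as in the theory of random partitions \cite{Fri}. For $\beta$ in the above range, let $\mathbb P(\alpha_\beta=i)=(1-e^{-|\beta|/y})e^{-i|\beta|/y}$. Define
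\[
U_R=\int_{1/R}^R\frac{u^d}{e^u-1}\,\frac{\mathrm du}{(d-1)!},\qquad
U'_R=\int_{1/R}^Ru^{d-1}\log\frac1{1-e^{-u}}\,\frac{\mathrm du}{(d-1)!}.
\]
As $R\to\infty$, these increase strictly to $d\zeta$ and $\zeta$, respectively. There are $(1+o(1))i^{d-1}/(d-1)!$ indices $\beta$ of degree $i$ as $i\to\infty$. Riemann sums therefore give $\mathbb ES\sim U_Ry^{d+1}$ and $\operatorname{Var}S=O(y^{d+2})$. They also show that each outcome $\alpha$ has probability $\exp(-S(\alpha)/y-(U'_R+o(1))y^d)$.

By Chebyshev's inequality, $S=(U_R+o(1))y^{d+1}$ with probability tending to one, and such outcomes lie in $\Lambda$. Consequently
\begin{equation}\label{eq:count}
\log|\Lambda|\ge(U_R+U'_R-o(1))y^d .
\end{equation}

Take any $h\in[1/(2r),1/r]$, and let $\cT=\{P_\alpha\}_{\alpha\in\Lambda}$. By \eqref{eq:pivots} and \eqref{eq:Y}, for small $\eps$ every $\alpha\in\Lambda$ satisfies
\[
-\sum_\beta\alpha_\beta\log(t_0h^2p_\beta^2)\le S(\alpha)\big(\log(Ry)+C\big)+O(r\log r)\le(2-\eta)L .
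\]
Lemma \ref{lem:newton} gives $(\det G)^{1/|\Lambda|}\ge c_0\eps^{2-\eta}\ge(6\eps)^2$. By Lemma \ref{lem:det}, $n(\cT,2\eps)\ge|\Lambda|/(3L)$. Combining this with \eqref{eq:dense} and \eqref{eq:count}, and letting $R\to\infty$ and $\eta\to0$, we obtain
\begin{equation}\label{eq:low}
\log n(\eps)\ge(1-o(1))A(\eps).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion for \eqref{eq:GG}.}
Here $t(\eps)$ is bounded, so \eqref{eq:up} and \eqref{eq:low} give $\log n(\eps)\sim A(\eps)$. The first assertion follows from \eqref{eq:sandwich}.

Now let $P_N$ and $m\ge L$ be as in the statement. Since $r=o(L)$, we may take $h=\lfloor m/r\rfloor/m$. Each $P_\alpha$ is then the empirical measure of $m$ points with repetitions. Replace these points one at a time by distinct population points within distance $\sigma_X\theta_H\eps$. The two Gaussian feature maps are Lipschitz with constants $1/\sigma_X$ and $1/\theta_H$, so $\Phi(P_\alpha)$ moves by at most $\eps$. Thus $n(\cS_m(P_N),\eps)\ge n(\cT,2\eps)$, and Lemma \ref{lem:lower}(a) applies.

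For randomized algorithms, put $\delta=\eps^{1-\eta}$ and $n=n(\cS_m(P_N),\delta)$. The size and density conditions hold also at scale $\delta$, so $\log n\sim A(\delta)=o(L)$. In particular $\delta/(14\sqrt n)>\eps$. Since $\log|\cS_m(P_N)|\le L^3$, Lemma \ref{lem:lower}(b) shows that at least $cn/L^4$ evaluations are needed. Let $\eta\to0$.
\end{proof}

The same count determines the \emph{maximal information gain}, which governs BO with noisy evaluations \cite{SKKS,VKP,JAT}. Let $\gamma_T$ be the supremum of $\frac12\log\det(I+G)$ over all populations, all $m$, and all Gram matrices $G$ of $T$ subsets, with repetitions allowed.

\begin{corollary}
For the kernel \eqref{eq:GG}, as $T\to\infty$,
\[
\log\gamma_T\sim c_d\Big(\frac{\log T}{2\log\log T}\Big)^{d/(d+1)}.
\]
\end{corollary}

\begin{proof}
By (F1), $2\gamma_T\le n(\delta)\log(1+T)+T\delta^2$. Taking $\delta=T^{-1/2}$ gives the upper bound. For the lower bound take $\delta=T^{-1/2+\eta}$, so that $q=n(\delta)=T^{o(1)}$. Repeat each of the $q$ subsets from (F2) exactly $\lfloor T/q\rfloor$ times. This gives $2\gamma_T\ge q\log(\lfloor T/q\rfloor\delta^2)\ge q$ for large $T$. Let $\eta\to0$.
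\end{proof}

\subsection{Arbitrary Base Kernels}

Let $n_X(\delta)$ be the approximate dimension of $[0,1]^d$ for the kernel $k_X$, and put
\[
a:=\limsup_{\delta\to0}\frac{\log n_X(\delta)}{\log(1/\delta)}.
\]
By Lemmas \ref{lem:EI} and \ref{lem:lower}(a), this is the exponent of the deterministic cost of optimizing over single points with $k_X$.

\begin{theorem}\label{thm:transfer}
Let $k_X$ be any base kernel. Suppose that $\int e^{ct}\,\mathrm d\xi(t)<\infty$ for some $c>0$, as holds for Gaussian and rational quadratic outer kernels. Then
\[
\limsup_{\eps\to0}\frac{\log T^*(\eps)}{L}=\limsup_{\eps\to0}\frac{\log T_\EI(\eps)}{L}=a .
\]
If $a$ is a limit, then so are these two quantities.
\end{theorem}

\begin{proof}
For the lower bound, take the $n_X(\delta)$ sites given by (F2). Apply Lemma \ref{lem:newton} with $h=1$ and $\Lambda=\{\alpha:|\alpha|\le1\}$, and then Lemma \ref{lem:det}. This gives $n(c\delta)\ge c\,n_X(\delta)/\log(1/\delta)$, for every outer kernel.

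For the upper bound, let $a<a'<a''<2b<\infty$. Sum the optimal subspaces at the scales $2^{-i}$, $1\le i\le l$. The resulting spaces are nested and have dimension $O(2^{a'l})$. In an orthonormal basis adapted to them, $\sum_{j>J}\varphi_j(x)^2\le CJ^{-2/a'}$ for all $J\ge1$ and all $x$. Summing over dyadic blocks gives
\begin{equation}\label{eq:tail}
\sum_{j>J}(j/J)^{2/a''}\varphi_j(x)^2\le CJ^{-2/a'} .
\end{equation}
By Jensen's inequality, the same bound holds for $\cE(P)$.

Let $t=t(\eps/3)$ and $J\le2t$. Set $\epsilon_j=1+(2/a'')\max\{0,\log(j/J)\}$. Since $2b>a''$, the last sum in Lemma \ref{lem:upper} is $O(J)$. Take centers on a grid of mesh $(tJ)^{-1/2}$ in the first $J$ coordinates, and zero in the others. Then
\begin{equation}\label{eq:poly}
\log n(\eps)\le2bL+O(J\log t+W+\log L),
\end{equation}
with $W=O(1+tJ^{-2/a'})$. Choose $J=\lceil t^{a'/(2+a')}\rceil$, so that $W=O(J)$. The exponential moment gives $t=O(L)$, so the error term is $o(L)$. Let $2b$ decrease to $a$, and use \eqref{eq:sandwich}.
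\end{proof}

For a Mat\'ern base of smoothness $\nu>0$, the RKHS is the Sobolev space $H^{\nu+d/2}$. On a regular grid of $l^d$ points, every $\varphi(x)$ is within $Cl^{-\nu}$ of the span of the grid features, and the Gram matrix is at least $cl^{-2\nu}I$; see \cite{WS} and \cite[Chapters 10--12]{Wen}. With (F1), this gives $n_X(\delta)\asymp\delta^{-d/\nu}$, and hence $a=d/\nu$.

For the $L_2$ star discrepancy kernel we may take $\varphi(x)=\mathbf 1_{[x,\mathbf 1]}\in L_2$. Its Fourier coefficient at $\beta\in\mathbb Z^d$ has modulus at most $1/\pi(\beta)$, where $\pi(\beta)=\prod_i\max\{1,|\beta_i|\}$. Keeping the $R^{1+o(1)}$ frequencies with $\pi(\beta)\le R$ leaves a squared error of at most $R^{-1+o(1)}$ as $R\to\infty$. So $a\le2$ in every fixed dimension.

\subsection{Arbitrary Outer Kernels}

Put $B(t)=(\log t)^{d+1}/(\log\log t)^d$. This is the familiar order of the metric entropy of a Gaussian RKHS at scale $1/t$ \cite{Kuhn}.

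\begin{theorem}\label{thm:outer}
Let $k_H$ be any outer kernel and let $\eta>0$. There are $c,C>0$ such that, for small $\eps$, with $t_-=t(5\eps)$ and $t_+=t(c\eps)$, the following hold for both $T=T^*(\eps)$ and $T=T_\EI(\eps)$.
\begin{itemize}
\item[(a)] For a Gaussian base,
\[
\max\{(1-\eta)A(\eps),\,cB(t_-)\}\le\log T\le(1+\eta)A(\eps)+CB(t_+).
\]
\item[(b)] For a Mat\'ern base of smoothness $\nu$, with $\chi=d/(2\nu+2d)$,
\[
\max\{(d/\nu-\eta)L,\,c\,t_-^{\chi}\}\le\log T\le(d/\nu+\eta)L+C\,t_+^{\chi}\log t_+ .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:sandwich} it is enough to bound $n(\eps)$. The first term of each maximum was obtained above. For the second term we may assume that $t_-$ exceeds a large constant, since $\log T\to\infty$.

(a) The upper bound is \eqref{eq:up}. For the lower bound put $t=t_-$ and $\tau=\log t$. Use the $J\asymp(\tau/\log\tau)^d$ sites with $0<|\beta|\le c\tau/\log\tau$. For small $c$, \eqref{eq:pivots} gives $p_\beta\ge t^{-1/8}$. Let $H=\lfloor t^{1/8}\rfloor$, $h=1/(JH)$ and $\alpha\in\{0,\dots,H\}^J$.

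Consider the last coordinate in which two such indices differ. By \eqref{eq:simplex}, their embeddings are at distance at least $h\min_\beta p_\beta\ge t^{-1/4}/J$. The number $q$ of indices satisfies $\log q\asymp B(t)$, which is much smaller than $\sqrt t/J^2$. Lemma \ref{lem:pack} applies.

(b) For the lower bound put $t=t_-$. Split the cube into $J=l^d$ cells. Place in cell $i$ a rescaled copy $g_i$ of a fixed nonzero smooth bump with mean zero and modulus at most $1$. By the Varshamov--Gilbert bound, for $J\ge8$ there are at least $2^{J/8}$ vectors $u\in\{0,1\}^J$ at mutual Hamming distance at least $J/8$. Consider the probability densities $1+\sum_iu_ig_i$.

The difference $g$ of two such densities has $\int g^2\ge c$. Interpolation between integer orders gives $\|g\|_{H^{\nu+d/2}}\le Cl^{\nu+d/2}$. Testing against $g$ shows that the two embeddings are at squared distance at least $cJ^{-1-2\nu/d}$. Lemma \ref{lem:pack} applies when $J$ is a sufficiently small multiple of $t^\chi$.

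For the upper bound, repeat the proof of \eqref{eq:poly} with $t=t(\eps/3)$. Here \eqref{eq:tail} holds with $a'=d/\nu$. We improve the centers by Maurey's sampling argument \cite{Pisier}. Let $\tilde\varphi(x)=(e^{\epsilon_j/2}\varphi_j(x))_{j>J}$, so that $\|\tilde\varphi(x)\|^2\le CJ^{-2\nu/d}$.

The image of $\tilde\varphi$ has a $t^{-1/2}$-net of size $t^{O(1)}$. Indeed, the coordinates beyond a sufficiently large fixed power of $t$ have total norm at most $1/t$. On the remaining coordinates the weights are $t^{O(1)}$, and $\varphi$ is H\"older continuous.

Sample $J$ independent points from $P$. The average of $\tilde\varphi$ over the sample has mean squared distance at most $CJ^{-1-2\nu/d}$ from $\int\tilde\varphi\,\mathrm dP$. In the weighted coordinates $j>J$, we may therefore take as centers all averages of $J$ net points. There are still only $t^{O(J)}$ centers, and \eqref{eq:poly} now holds with $W=O(1+tJ^{-1-2\nu/d})$. Take $J=\lceil t^\chi\rceil$.
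\end{proof}

A rational quadratic outer kernel has $t(\eps)=O(L)$. Over a Gaussian base it therefore has the same asymptotic cost $e^{(1+o(1))A(\eps)}$ as \eqref{eq:GG}. For a Mat\'ern outer kernel of smoothness $\nu_H$, the measure $\xi$ is an inverse gamma law and $t(\eps)\asymp\eps^{-2/\nu_H}$. Then $\log T^*\asymp L^{d+1}/(\log L)^d$ over a Gaussian base, and $\log T^*=\eps^{-2\chi/\nu_H+o(1)}$ over a Mat\'ern base. Both costs are superpolynomial.

\section{Minimizing Kernel Discrepancies}\label{sec:disc}

We now let the objective come from $D(P_m):=D_2^k(P_m,Q)$. The target $Q$ is any probability measure on the cube, for example the uniform measure or $P_N$. It need not be known to the algorithm. Write $D^\star$ for the minimum of $D$ over $\cS_m(P_N)$.

\begin{theorem}\label{thm:disc}
For small $\eps$, uniformly in $P_N$, $m$ and $Q$, an EI run finds a subset with $D(P_m)\le D^\star+\eps$ in each of the following settings.
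\begin{itemize}
\item[(a)] The kernel $k$ is the base kernel, with exponent $a<\infty$, and the outer kernel is Gaussian. The run is applied to $-k_H(D)$ and uses $\eps^{-2a-o(1)}$ evaluations.
\item[(b)] The kernel $k$ is real-analytic on a neighborhood of $[0,1]^d\times[0,1]^d$. The surrogate kernel is \eqref{eq:GG}, with $(\sigma_X,\theta_H)$ selected at each step from a fixed finite grid by any rule. The prior standard deviation is $\omega=\exp(C_1L\log L)$ for a sufficiently large constant $C_1$, and the nugget variance is $\eps^6$. The run is applied to $D^2$ and uses $\exp(O(L^{d/(d+1)}))$ evaluations.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The objective is $-k_{\mathrm{DE}}(\cdot,Q)$, which has norm at most $1$. Since $D\le2$, an error of $c\eps^2$ in this objective gives $D^2\le(D^\star)^2+\eps^2$. Apply Theorem \ref{thm:transfer}.

(b) Fix a pair $(\sigma_X,\theta_H)$ from the grid. We approximate $D^2$ by an element of the corresponding RKHS. The function $k(x,x')e^{(\|x\|^2+\|x'\|^2)/2\sigma_X^2}$ is analytic, so its Chebyshev expansion converges geometrically \cite{Tre}. It is therefore within $\eps^5$ of a polynomial of degree at most $CL$ whose coefficients are $e^{O(L)}$. In terms of \eqref{eq:feat},
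\[
k(x,x')=\sum_{|\beta|,|\beta'|\le CL}c_{\beta\beta'}\varphi_\beta(x)\varphi_{\beta'}(x')+O(\eps^5),\qquad\sum|c_{\beta\beta'}|\le e^{O(L\log L)} .
\]
Put $z=\cE(P_m)$, and integrate against $P_m-Q$ in both variables. We obtain $D^2=p(z)+O(\eps^5)$ for a quadratic polynomial $p$. Since $|\cE(Q)_\beta|\le1$, the moduli of its coefficients also sum to $e^{O(L\log L)}$. Set
\[
f_0=p(z)\,e^{-\|z\|^2/2\theta_H^2}\sum_{i\le CL}\frac1{i!}\Big(\frac1{2\theta_H^2}\sum_{|\beta|\le CL}z_\beta^2\Big)^i .
\]
We have $\|z\|\le1$ and $\sum_{|\beta|>CL}z_\beta^2\le\eps^5$. The factor multiplying $p(z)$ is thus $1+O(\eps^5)$, and $|f_0-D^2|\le\eps^4$.

The function $f_0$ is a linear combination of the functions $e^{-\|z\|^2/2\theta_H^2}z^\alpha$ with $|\alpha|=O(L)$. The moduli of its coefficients sum to $e^{O(L\log L)}$, because only $O(L^d)$ coordinates occur. Each of these functions has RKHS norm at most $\theta_H^{|\alpha|}\sqrt{\alpha!}$. Hence $\|f_0\|\le\omega$ for large $C_1$.

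Apply Lemma \ref{lem:EI} with $\Delta=\eps^4$, $\delta=\eps^3/\omega$, $\lambda=\delta^2$, $R=\sqrt2$ and $s=\lceil3L/\varrho\rceil$. Since $\log(1/\delta)=O(L\log L)$, the bound \eqref{eq:up} allows $T=\exp(O(L^{d/(d+1)}))$. In particular $T\le\eps^{-2}$, so $T\Delta^2/\lambda\le\omega^2$ as required. The error in $D^2$ is $O(\eps^3)$, which is at most $\eps^2$.
\end{proof}

Part (a) gives $\eps^{-4-o(1)}$ evaluations for the $L_2$ star discrepancy. Part (b) includes Gaussian kernels of any fixed bandwidth and inverse multiquadric kernels. For $\eps=m^{-C}$ it uses $m^{o(1)}$ evaluations, far fewer than the number of points selected.

\medskip\noindent\textbf{Comparison with local search.}
Consider a method in which every evaluated subset is either a fresh uniform sample or one swap away from an earlier subset, and which returns the best one seen. This describes the random and local swap baselines of \cite{Kirk}. Let $k$ be Gaussian, $Q=P_N$, $m$ even and $N\ge2m$. Let the population consist of two equal and sufficiently tight clusters at fixed distinct sites.

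To reach $D^\star+1/m$, a subset must take $m/2+O(1)$ points from each cluster. With $T$ evaluations, some uniform sample must then take $m/2+O(T)$ points from each. The hypergeometric law here has atoms of size $O(m^{-1/2})$, so the success probability is $O(T^2/\sqrt m)$. These methods therefore need $T\ge cm^{1/4}$ to succeed with probability $1/2$.

\medskip\noindent\textbf{Running time.}
In part (b) it is not necessary to search all $\binom Nm$ subsets. Round each $\varphi_\beta(\mathbf X_i)$ with $|\beta|\le CL$ to a multiple of $\exp(-C_2L\log L)$. Scan the population once by dynamic programming, keeping one partial subset for each cardinality up to $m$ and each vector of rounded sums. For large $C_2$, two $m$-subsets with the same vector have values of $p$, and hence of $D^2$, within $O(\eps^5)$.

The proof above applies to the retained family, on which EI can be maximized by enumeration. The total number of real operations is $N\exp(O(L^d(\log m+L\log L)))$. This is linear in $N$ and quasi-polynomial in $m/\eps$.

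\section{Discussion}

We have shown that the number of evaluations needed by BO with a DE kernel is bounded independently of the population and the subset size, for objectives in the unit ball. For two Gaussian layers we found its logarithm up to a factor $1+o(1)$. The two layers play different roles. When $\xi$ has an exponential moment, the base kernel alone determines the polynomial exponent. A Mat\'ern outer layer instead gives a superpolynomial cost, even over a Gaussian base.

The results are asymptotic, and they do not cover every feature of the implementation in \cite{Kirk}. Its hill-climbing step is not known to maximize EI to within a constant factor, and we have not analyzed its logarithmic transformation or its standardization of the data. The $L_\infty$ star discrepancy is also outside Theorem \ref{thm:disc}. Finally, the optimality statements concern the whole unit ball. A method that exploits the quadratic form of a kernel discrepancy may need fewer evaluations than Theorem \ref{thm:disc} provides.

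\end{document}
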